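\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic,booktabs}
\usepackage[round]{natbib}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcounter{thmno}
\newcounter{lemno}
\newcommand{\thm}[1]{\par\medskip\noindent\refstepcounter{thmno}\label{#1}\textbf{Theorem \thethmno:} }
\newcommand{\lem}[1]{\par\medskip\noindent\refstepcounter{lemno}\label{#1}\textbf{Lemma \thelemno:} }
\newcommand{\pf}{\par\medskip\noindent\textbf{Proof:} }
\newcommand{\done}{\hfill$\Box$\par\medskip}

\title{Learning From a Human Trainer Who Switches Between\\ Policy and Advantage Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A human trainer may report the reward of an action, whether it matches a target policy, or its advantage over the learner's current policy. Shah et al.\ (2021) asked for one learner that works whichever scheme the trainer adopts. We study a trainer who adopts none of them for good, and instead chooses a scheme at every step, adversarially and in secret. Policy feedback and advantage feedback can contradict each other, yet they are the only pair that can be mixed in this way. Our algorithm, WAGER, uses one bit of feedback per step. With $k$ actions and a class $\C$ of candidate tasks, it makes $O(k\log|\C|)$ mistakes over its lifetime, regardless of the horizon or the number of states. Up to a factor of $\log k$, this many are necessary under policy feedback alone. In an entirely unknown MDP, the bound is polynomial in the size of the MDP and logarithmic in the horizon and the accuracy. WAGER computes a fixed point over stochastic policies, and we show that something of this kind is unavoidable. Deterministic policies can require exponentially more feedback, and using polynomially less feedback than the horizon is PPAD-hard, even on tasks that are easy under either scheme alone.
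\end{abstract}

\section{Introduction}

\citet{shah} consider three ways in which a trainer might evaluate action $a$ in state $s$. 1) The trainer can give the one-step {\bf reward}. 2) The trainer can say whether $a$ agrees with a target {\bf policy} $\pi^*$. 3) The trainer can give the {\bf advantage} of $a$ over the learner's current policy, a model that \citet{coach} proposed to explain human behavior. Because the designer of a learner cannot know which scheme a person will use, Shah et al.\ analyze one algorithm, E-COACH, under each of the three.

The designer also cannot know that the person will keep to one scheme. A trainer may praise one action for being right and the next for being an improvement, using the same button for both. These two kinds of praise can conflict. If the right action leads to a state that the learner currently mishandles, then policy feedback approves it while advantage feedback favors the wrong action. A trainer who is truthful at every step can therefore lead a learner in circles. We ask whether any learner can succeed against such a \emph{switching} trainer, and at what cost.

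WAGER (Algorithm~\ref{alg}) succeeds. It takes a finite class $\C$ of candidate tasks, an accuracy $\epsilon$, and two parameters $\beta,\zeta$ that describe the trainer's errors ($\beta=1$ and $\zeta=0$ if there are none). Candidate $h$ has a target policy $\pi_h$ and advantage functions $A_h^\pi$. Its \emph{complaint} about policy $\pi$ in state $s$ is
\[
u_h(\pi,s)=\min\Big\{1,\ \max\Big\{0,\ \tfrac{2}{\epsilon}A_h^\pi(s,\pi_h(s))-1\Big\}\Big\}.
\]
A candidate thus complains only when, in its view, both schemes would approve its target action. WAGER finds a policy that plays only the actions most demanded by the complaints about that same policy. At such a policy, every state with a complaint has an action whose feedback separates a fixed share of the complainers, whichever scheme is used.

\begin{algorithm}[h]
\caption{WAGER $\langle \C,\epsilon,\beta,\zeta\rangle$, for $k$ actions}
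\label{alg}
\begin{algorithmic}
\STATE $K\gets k$ if $\zeta=0$, and $K\gets k^2$ otherwise
\STATE $\lambda\gets\beta/8$, \ $\kappa\gets\beta^2/64$, \ $c\gets2\kappa/K$, \ $w_h\gets1$ for all $h\in\C$
\FOR{$t=1,2,\ldots$}
\STATE define $p(\pi,s,a)=\sum_{h:\,\pi_h(s)=a}w_hu_h(\pi,s)$
\STATE commit to a policy $\pi_t$ such that every $\pi_t(s,\cdot)$ is supported on $\arg\max_a p(\pi_t,s,a)$
\STATE observe $s_t$, and write $u_h=u_h(\pi_t,s_t)$ and $p(a)=p(\pi_t,s_t,a)$
\STATE define $q(a)=\sum_{h:\,A_h^{\pi_t}(s_t,a)<-\zeta}w_hu_h$
\STATE take an action $a_t$ that maximizes $q$ over the support of $\pi_t(s_t,\cdot)$
\STATE observe feedback $f_t$; set $y_t\gets+1$ if $f_t>0$, and $y_t\gets-1$ otherwise
\STATE $r\gets\min\{p(a_t),q(a_t)\}$
\IF{$r>0$}
\STATE $z_h\gets ru_h\Big(\mathbf 1[\pi_h(s_t)=a_t]\big/p(a_t)-\mathbf 1[A_h^{\pi_t}(s_t,a_t)<-\zeta]\big/q(a_t)\Big)$ for all $h$
\STATE $w_h\gets w_h\,(1+\lambda y_tz_h-\kappa|z_h|+cu_h)$ for all $h$
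\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

We prove three kinds of result. 1) Switching between policy and advantage feedback costs almost nothing in worst-case mistakes, even with noise and occasional arbitrary errors (Section~\ref{sec:switch}). 2) No other pair of schemes can be mixed, and every learner that is correct under reward feedback fails under switching (Section~\ref{sec:reward}). 3) Switching has a computational cost. A trainer who alternates between two truthful descriptions of a single-agent task can force the learner to solve a PPAD-complete equilibrium problem (Section~\ref{sec:hard}).

\section{Background}
\label{sec:background}

We consider an MDP $\langle S,A,T,R,\gamma\rangle$ with $n$ states, $k\ge2$ actions and rewards in $[0,1]$. Its \emph{horizon} is $H=1/(1-\gamma)$. Policies are stationary, and $\pi(s,a)$ is the probability of action $a$ in state $s$. The advantage is $A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s)$. It is continuous in $\pi$ and satisfies
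\begin{equation}
\sum_a\pi(s,a)A^\pi(s,a)=0. \label{eq:zero}
\end{equation}
A \emph{task} is an MDP together with a deterministic optimal policy $\pi^*$, the trainer's target. Policy feedback is $I(s,a)=\mathbf 1[a=\pi^*(s)]$. A policy $\pi$ is \emph{$\epsilon$-optimal} if $V^*(s)-V^\pi(s)\le\epsilon$ for every $s$.

At step $t$, the learner commits to a policy $\pi_t$. The trainer knows $\pi_t$, as advantage feedback requires. A state $s_t$ then arrives. It may come from the dynamics, from a reset, or from an adversary who has seen $\pi_t$. The learner takes an action $a_t$ and receives feedback $f_t$. It does not observe rewards.

A \emph{switching trainer} looks at everything that has happened and selects one of the numbers $I(s_t,a_t)$ and $A^{\pi_t}(s_t,a_t)$. The trainer then gives any $f_t$ that is positive exactly when the selected number is positive. This covers both exact numerical feedback and a thumbs-up or thumbs-down.

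Step $t$ is an \emph{$\epsilon$-mistake} if
\[
A^{\pi_t}(s_t,\pi^*(s_t))\ge\epsilon,
\]
that is, if the target action would improve on the learner's policy by at least $\epsilon$ in the current state. Mistakes control value through the performance difference identity \citep{kakade}:
\begin{equation}
V^*-V^\pi=\sum_{i\ge0}(\gamma P_*)^i\,A^\pi(\cdot,\pi^*(\cdot)), \label{eq:pd}
\end{equation}
where $P_*$ is the transition matrix of $\pi^*$. In particular, a policy that is not $\epsilon$-optimal has a state in which it would make an $(\epsilon/H)$-mistake.

\section{WAGER Under Switching Feedback}
\label{sec:switch}

We prove the mistake bound for a more general trainer and then specialize it.

\subsection{WAGER With a More General Trainer}

A \emph{candidate} $h$ consists of a deterministic policy $\pi_h$ and numbers $A_h^\pi(s,a)$ that are continuous in $\pi$ and satisfy \eqref{eq:zero}. Every task is a candidate, and mistakes for a candidate are defined as for a task. The \emph{verdict} of $h$ at step $t$, with tolerance $\zeta\ge0$, is
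\[
\sigma_t=\begin{cases}
+1,&\text{if }a_t=\pi_h(s_t)\text{ and }A_h^{\pi_t}(s_t,a_t)>\zeta,\\
-1,&\text{if }a_t\ne\pi_h(s_t)\text{ and }A_h^{\pi_t}(s_t,a_t)<-\zeta,\\
0,&\text{otherwise.}
\end{cases}
\]
Let $0<\beta\le1$. A trainer is \emph{$(\beta,L,\zeta)$-reliable} for $h$ if the following holds. Just before giving feedback, the trainer may privately declare the step a \emph{lapse}, at most $L$ times in all. On every other step with $\sigma_t\neq0$,
\[
\expect[\sigma_ty_t\mid\text{everything before }y_t]\ge\beta.
\]
Nothing is required on lapses or when $\sigma_t=0$. A switching trainer is $(1,0,0)$-reliable for the true task. If each bit $y_t$ is also flipped with conditional probability at most $(1-\beta)/2$, the trainer is $(\beta,0,0)$-reliable.

\thm{thm:main} Let $0\le\zeta\le\epsilon/(2k)$, and suppose that the trainer is $(\beta,L,\zeta)$-reliable for some $h^*\in\C$. However the states are generated, for every $\delta\in(0,1)$, with probability at least $1-\delta$ the total number of $\epsilon$-mistakes that WAGER ever makes for $h^*$ is at most
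\[
\frac{35K}{\beta^2}\Big(\ln\frac{|\C|}{\delta}+\frac{\beta L}{4}\Big).
\]
Here $K=k$ if $\zeta=0$ and $K=k^2$ otherwise. The same bound holds in expectation with $\ln(1/\delta)$ replaced by $1$. When $\zeta=0$, the accuracy $\epsilon>0$ may change from step to step.

\pf We show that the policy exists, that the chosen action is informative, that the total weight never grows, and that the weight of $h^*$ grows with its complaints.

\emph{The policy exists.} Fix the weights. Map each policy $\pi$ to the set of policies that, in every state $s$, are supported on $\arg\max_ap(\pi,s,a)$. This set is nonempty and convex. The map has a closed graph because $p$ is continuous in $\pi$. The set of policies is compact and convex, so Kakutani's theorem gives a fixed point $\pi_t$.

\emph{The action is informative.} Let $U=\sum_hw_hu_h=\sum_ap(a)$ be the total complaint in state $s_t$. We claim that
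\begin{equation}
r\ge U/K. \label{eq:split}
\end{equation}
Let $B$ be the support of $\pi_t(s_t,\cdot)$ and let $\bar p=\max_ap(a)\ge U/k$. By the fixed-point property, $p(a)=\bar p$ for every $a\in B$.

Suppose that $\zeta=0$. Take any $h$ with $u_h>0$ and $\pi_h(s_t)\in B$. Its target action has positive probability and positive advantage. By \eqref{eq:zero}, some action $b\in B$ has negative advantage for $h$, so $h$ contributes $w_hu_h$ to $q(b)$. Summing over these $h$,
\[
\sum_{b\in B}q(b)\ \ge\ \sum_{a\in B}p(a)=|B|\,\bar p.
\]
Hence $q(a_t)\ge\bar p$ and $r=\bar p\ge U/k$.

Suppose that $\zeta>0$. Choose $a_0$ with $\pi_t(s_t,a_0)\ge1/k$. Any $h$ with $u_h>0$ and $\pi_h(s_t)=a_0$ gives $a_0$ an advantage above $\epsilon/2$. By \eqref{eq:zero}, it gives some $b\in B$ an advantage below $-\epsilon/(2k)\le-\zeta$. Thus $\sum_{b\in B}q(b)\ge\bar p$, and $r\ge\bar p/k\ge U/k^2$. This proves \eqref{eq:split}.

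\emph{The total weight never grows.} Write $X_h=\lambda y_tz_h-\kappa|z_h|+cu_h$. We have $|z_h|\le u_h\le1$, so $X_h\ge-9/64$ and the weights stay positive. If $r=0$, then \eqref{eq:split} gives $u_h=0$ for all $h$, and we set $z_h=X_h=0$. Otherwise, at most one of the two indicators in $z_h$ is nonzero for any $h$ with $u_h>0$. It follows that $\sum_hw_hz_h=0$ and $\sum_hw_h|z_h|=2r$. By \eqref{eq:split},
\[
\sum_hw_hX_h=-2\kappa r+cU\le0.
\]
So $w_{h^*}\le|\C|$ at all times.

\emph{The weight of $h^*$ grows.} Drop the subscript $h^*$. If $z>0$, then $a_t$ is the target action and its advantage exceeds $\epsilon/2\ge\zeta$, so $\sigma_t=+1$. If $z<0$, then $a_t$ has advantage below $-\zeta$ while the target has positive advantage, so $\sigma_t=-1$. Outside of lapses, therefore, $\expect[y_tz]\ge\beta|z|$. Here and below, expectations are conditional on everything before $y_t$.

For $X\ge-1/2$ we have $1/(1+X)\le1-X+2X^2$. We also have $X^2\le2(\lambda+\kappa)^2|z|+2c^2u$. So, outside of lapses,
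\[
\expect\Big[\frac1{1+X}\Big]\le1-\big(\lambda\beta-\kappa-4(\lambda+\kappa)^2\big)|z|-(c-4c^2)u\le1-\tfrac{15}{16}cu.
\]
The last step uses $\lambda+\kappa\le9\beta/64$ and $c\le1/64$. On a lapse, the bound increases by at most $\lambda(1+\beta)\le\beta/4$.

Let $\Sigma_t$ be the sum of the complaints $u$ over the first $t$ steps, let $L_t$ be the number of lapses among them, and let $w^{(t)}$ be the weight of $h^*$ after them. We have shown that
\[
\exp\big(\tfrac{15}{16}c\,\Sigma_t-\beta L_t/4\big)\big/w^{(t)}
\]
is a nonnegative supermartingale starting at $1$. By Ville's inequality, with probability at least $1-\delta$ it never exceeds $1/\delta$. On that event, $\frac{15}{16}c\,\Sigma_t\le\ln(|\C|/\delta)+\beta L/4$ for all $t$. Each mistake adds $1$ to $\Sigma_t$, and $16/(15c)\le35K/\beta^2$.

The algorithm does not depend on $\delta$, so integrating the tail gives the bound in expectation. No part of the argument compares the values of $\epsilon$ at different steps. \done

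Suppose, for example, that $h^*$ is the true task and $\zeta=0$. Let $t$ index episodes, let $s_t$ be a start state drawn afresh from $\mu$, and let the learner use only the first feedback of each episode. Let $d^*$ be the normalized discounted visitation distribution of $\pi^*$ from $\mu$. Taking $\epsilon_t=2^{-t}/H$ in Theorem~\ref{thm:main} and using $A^\pi\le H$ in \eqref{eq:pd} gives
\[
\sum_{t=1}^\infty\expect\big[V^*(s_t)-V^{\pi_t}(s_t)\big]\le1+H^2\max_s\frac{d^*(s)}{\mu(s)}\cdot\frac{35k}{\beta^2}\Big(\ln|\C|+1+\frac{\beta L}4\Big).
\]
When $\mu$ covers $d^*$, the total suboptimality of the learner's policies is finite, and the bound involves no gap between action values.

\subsection{Comparison With Policy Feedback Alone}

A standard argument shows that little would be gained in the worst case if the trainer promised not to switch.

\thm{thm:tight} For all $n$ and $k$, there is a class of $k^n$ tasks such that every learner makes at least $k\ln|\C|/(8\ln k)$ expected $\frac12$-mistakes on one of them, under exact policy feedback.

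\pf Let $\gamma=0$ and $R=I$, and draw the target uniformly. Present each state $\lceil k/2\rceil$ times. Before any one of these visits, the target action in that state is still untried with probability at least $1/2$. In that case it is uniform over at least two actions, and $\pi_t$ gives probability above $1/2$ to at most one of them. Since $A^{\pi}(s,\pi^*(s))=1-\pi(s,\pi^*(s))$, the visit is a mistake with probability at least $1/4$. The expected total is at least $nk/8$. \done

\subsection{WAGER in an Unknown MDP}

We next remove the need to be given a class of candidates.

\thm{thm:tabular} Let $0<\epsilon\le1$. Suppose that the learner knows only $n$, $k$, $\beta$ and an upper bound $H$ on the horizon, and that the trainer is $(\beta,L,0)$-reliable for the true task. With a suitable class, the expected number of $\epsilon$-mistakes of WAGER is
\[
O\Big(\frac{n^2k^3}{\beta^2}\ln\frac{nkH}{\epsilon}+\frac{k^2L}{\beta}\Big).
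\]
If each $s_t$ is drawn uniformly, the expected number of steps at which $\pi_t$ is not $\epsilon$-optimal is at most of order $n$ times this bound.

\pf Put $\zeta=\epsilon/(4k)$ and $\nu=\zeta/(4nH^2)$. Consider tables $\hat R(s,a)$ and $\hat G(s'\mid s,a)$ whose entries are multiples of $\nu$ in $[0,1]$, where each row of $\hat G$ sums to at most $1-1/H$. They define advantages $\hat A^\pi=\hat Q^\pi-\hat V^\pi$ through
\[
\hat Q^\pi=\hat R+\hat G\hat V^\pi,\qquad \hat V^\pi(s)=\sum_a\pi(s,a)\hat Q^\pi(s,a).
\]
Let $\C$ pair each such choice of tables with each deterministic policy. Then
\[
\ln|\C|\le n\ln k+nk(n+1)\ln(1+1/\nu).
\]

Let $h^*$ consist of $\pi^*$ and the tables obtained by rounding $R$ and $\gamma T$ down. For every $\pi$,
\[
\|Q^\pi-\hat Q^\pi\|_\infty\le\nu+n\nu H+(1-1/H)\|Q^\pi-\hat Q^\pi\|_\infty.
\]
Hence $\|Q^\pi-\hat Q^\pi\|_\infty\le2n\nu H^2$ and $\|A^\pi-\hat A^\pi\|_\infty\le\zeta$. It follows that the trainer is $(\beta,L,\zeta)$-reliable for $h^*$, and that every true $\epsilon$-mistake is an $(\epsilon/2)$-mistake for $h^*$. Now apply Theorem~\ref{thm:main} with accuracy $\epsilon/2$.

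For the last claim, replace $\epsilon$ by $\epsilon/H$. By \eqref{eq:pd}, a policy that is not $\epsilon$-optimal makes an $(\epsilon/H)$-mistake at a uniform state with probability at least $1/n$. \done

To obtain a single policy, run for ten times the last bound and return a uniformly chosen $\pi_t$. It is $\epsilon$-optimal with probability at least $9/10$. Against a switching trainer, this takes $O(n^3k^3\ln(nkH/\epsilon))$ bits of feedback.

\subsection{Sampling Actions From the Policy}

Algorithm~\ref{alg} selects $a_t$ from the support of $\pi_t$, whereas COACH samples it. When $k=2$ and $\zeta=0$, sampling changes nothing. Indeed, if $U>0$, then \eqref{eq:zero} forces both actions into the support, and each has $p(a)=q(a)=\bar p$.

In general, sampling costs a polynomial factor. Suppose that the true task is in $\C$ and that the trainer is $(\beta,L,0)$-reliable for it. Run WAGER with accuracy $\epsilon/2$ and $\zeta=\epsilon/(4k)$. Let $\pi'_t$ be the deterministic policy that lists the action WAGER would select in each state. Commit to
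\[
\tilde\pi_t=(1-\xi)\pi_t+\xi\pi_t',\qquad\xi=\zeta/(2H^2).
\]
Sample from $\tilde\pi_t$ by tossing a coin after seeing $s_t$, and update only when the coin selects $\pi'_t$. The performance difference identity gives $\|V^{\tilde\pi_t}-V^{\pi_t}\|_\infty\le\xi H^2$, so the advantages of the two policies differ by at most $\zeta$. Theorem~\ref{thm:main} therefore applies to the steps that update. Every $\epsilon$-mistake of $\tilde\pi_t$ is an $(\epsilon/2)$-mistake of $\pi_t$, and it is such a step with probability $\xi$. The expected number of $\epsilon$-mistakes is thus $O\big(k^3H^2(\ln|\C|+1+\beta L)/(\epsilon\beta^2)\big)$.

\section{Switching and Reward Feedback}
\label{sec:reward}

WAGER does not handle reward feedback. No learner that tolerates switching can.

\thm{thm:reward} Suppose that a learner converges to an optimal policy under reward feedback in every MDP. For any two of the three schemes, there is a three-state task, and a trainer using only those two, for which the learner converges to a suboptimal policy. The trainer gives exact values and uses a fixed scheme in each state.

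\pf Let $\gamma=3/4$. From state $s_0$, action $a$ leads to state $s_a$ and action $b$ leads to state $s_b$. Both $s_a$ and $s_b$ are absorbing. For $v\in\{0,1\}$, consider the following rewards and feedback, each listed for actions $(a,b)$.
\begin{center}
\begin{tabular}{lccc}
\toprule
&$s_0$&$s_a$&$s_b$\\
\midrule
reward $R_v$&$(1,0)$&$(v,v)$&$(v,0)$\\
feedback $f$&$(1,0)$&$(0,0)$&$(1,0)$\\
\midrule
schemes producing $f$ when $v=0$&policy&advantage&policy\\
schemes producing $f$ when $v=0$&policy&reward&policy\\
schemes producing $f$ when $v=1$&reward&advantage&reward\\
\bottomrule
\end{tabular}
\end{center}
The target plays $a$ everywhere. It is optimal for $R_v$, and $b$ is strictly suboptimal in $s_0$. The last three rows show that each pair of schemes can produce $f$, whatever the learner's policy.

The learner sees exactly what it would see under reward feedback in the MDP with the same dynamics and reward $f$. In that MDP, action $a$ in $s_0$ is worth $1$ and action $b$ is worth $\gamma/(1-\gamma)=3$. So the learner converges to $b$ in $s_0$. \done

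A trainer who may switch between reward and another scheme may also give reward throughout. Hence no learner handles all such trainers, and policy with advantage is the only pair that can be mixed freely.

\section{Simpler Learners Under Switching Feedback}
\label{sec:hard}

WAGER uses stochastic policies and solves a fixed-point problem at each step. This section shows what goes wrong for learners that are deterministic or computationally efficient.

Say that a learner \emph{succeeds in $m$ steps} for given $n$ and $H$ if the following holds. For every two-action task with $n$ states and horizon $H$, and every switching trainer, it returns a $1$-optimal policy after $m$ steps with probability at least $2/3$. We let the learner know $H$, choose both $s_t$ and $a_t$ freely, and observe a successor drawn from $T(\cdot\mid s_t,a_t)$. By Theorem~\ref{thm:tabular}, some learner succeeds in $O(n^3\ln(2nH))$ steps.

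\subsection{Hiding a Task Behind a Network}

We build a trainer whose answers come from a public network and reveal nothing about the task. The answers remain truthful as long as the learner's policy is poor. The policy, in turn, remains poor until the learner finds an equilibrium of the network.

A \emph{network} of degree $d$ is a finite set $X$ of sites. Site $i$ has inputs $J_i\subseteq X\setminus\{i\}$ with $1\le|J_i|\le d$, a sign $e_i\in\{\pm1\}$, and an integer offset $o_i$ with $|o_i|\le d$. The states of our task are $N$ copies of $X$ and one absorbing state, so $n=N|X|+1$. The actions are $+1$ and $-1$. Define
\[
\alpha=\frac1{4N},\qquad\eta=\frac14\Big(\frac\alpha2\Big)^{2d},\qquad\phi(x)=\frac{x+\alpha(1-x)}{(1-x)+\alpha x}.
\]
On $[0,1]$, we have $\alpha\le\phi\le1/\alpha$ and $\phi(1-x)=1/\phi(x)$.

Fix a policy and a copy, and let $x_j$ be the probability of action $+1$ at site $j$. The \emph{score} of site $i$ is
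\[
Z_i=\alpha^{-o_i}\prod_{j\in J_i}\phi(x_j)^{e_i}.
\]
The network \emph{recommends} $+1$ at $i$ if $Z_i\ge1$, and $-1$ otherwise. The \emph{public answer} to action $a$ in state $s$ is $1$ if $a$ is recommended there and $\pi(s,a)<1$. Otherwise it is $0$, as it always is in the absorbing state.

A \emph{rule} is a pair $(i,\tau)\in X\times\{\pm1\}$. It is \emph{violated} in a copy if $bZ_i^\tau>3N$, where $b$ is the probability of action $-\tau$ at $i$. A copy is in \emph{equilibrium} if no rule is violated in it.

\paragraph{The task.} Choose one secret rule $(i,\tau)$ for each copy. Site $i$ is the copy's \emph{head}, and its target action is $\tau$. Every other site of the copy is a \emph{relay}, with target action $e_i\tau$. Moving to the \emph{hub} means moving to one of the $N$ heads, uniformly at random. Each relay has a successor. The sites of $J_i$ form a chain that ends at the hub, and the successor of any other relay is the hub.

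We first specify costs and discounted transition weights $G$, writing $\omega=\eta\alpha^{-\tau o_i}(\alpha/2)^{-|J_i|}\le1/4$.
\begin{center}
\begin{tabular}{llcl}
\toprule
site&action&cost&weights $G$\\
\midrule
head&target&$0$&$1-\eta$ to the hub\\
head&other&$1$&$\omega$ to the first site of the chain\\
relay&target&$0$&$1-\alpha$ to itself, $\alpha/2$ to its successor\\
relay&other&$\eta$&$\alpha^2/2$ to its successor\\
\bottomrule
\end{tabular}
\end{center}
Every row of $G$ sums to at most $1-\eta$. For a policy $\pi$, let $\Delta$ solve
\[
\Delta(s,a)=\text{cost}(s,a)+\sum_{s'}G(s'\mid s,a)\Delta(s'),\qquad\Delta(s)=\sum_a\pi(s,a)\Delta(s,a).
\]

Now take any $H\ge1/\eta$, and put $\gamma=1-1/H$ and $\rho=1/(\eta H)$. The reward is one minus the cost. Transitions between sites are given by
\[
\gamma T(s'\mid s,a)=(1-\rho)\mathbf 1[s'=s]+\rho\,G(s'\mid s,a).
\]
The right side sums to at most $1-\rho\eta=\gamma$. The remaining probability goes to the absorbing state, where both actions have reward $1$. Then $V^*=H$ everywhere, and the target is the only optimal action at each site. Substituting in the Bellman equations gives
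\begin{equation}
V^*(s)-V^\pi(s)=\Delta(s)/\rho,\qquad A^\pi(s,a)=\Delta(s)-\Delta(s,a). \label{eq:lazy}
\end{equation}
Each step leaves the current state with probability at most $\rho$.

\lem{lem:truth} If $\pi$ violates the secret rule of at least one copy, then $\pi$ is not $1$-optimal, and a switching trainer may give the public answer to every action in every state.

\pf Let $\bar\Delta$ be the average of $\Delta$ over the heads. Consider a relay that plays its target with probability $\ell$. Let $D$ be the value of $\Delta$ at its successor, with $D=\bar\Delta$ for the hub. Solving the relay's equation gives
\[
\Delta(\text{relay})=\frac\alpha2\phi(\ell)\,D+\frac{(1-\ell)\eta}{1-\ell+\alpha\ell}.
\]
The coefficient of $D$ lies in $[\alpha^2/2,1/2]$, and the last term lies in $[0,\eta]$. For $j\in J_i$ we have $\phi(\ell)=\phi(x_j)^{e_i\tau}$. Multiplying along the chain, we find that at a head
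\begin{equation}
\Delta(\text{head},\text{target})=(1-\eta)\bar\Delta,\qquad\Delta(\text{head},\text{other})=1+\theta+\eta Z_i^\tau\bar\Delta, \label{eq:head}
\end{equation}
for some $\theta$ with $0\le\theta\le2\eta\omega\le\eta/2$.

Let $b$ be the probability of the other action at a head, and write $\operatorname{avg}$ for the average over copies. Averaging \eqref{eq:head} under $\pi$ and rearranging gives
\[
\eta\bar\Delta=\operatorname{avg}\Big[b\big(1+\theta+\eta Z_i^\tau\bar\Delta-(1-\eta)\bar\Delta\big)\Big].
\]
The violated rule has $b>0$, so $\bar\Delta>0$. Suppose that $(1-3\eta)\bar\Delta\le1$. Then
\[
\eta\bar\Delta\ \ge\ \eta\bar\Delta\operatorname{avg}\big[b(Z_i^\tau-2)\big]\ >\ \eta\bar\Delta\Big(\frac{3N}N-2\Big)=\eta\bar\Delta,
\]
which is impossible. Therefore $(1-3\eta)\bar\Delta>1$. In particular $\bar\Delta>1$, and by \eqref{eq:lazy} the policy is not $1$-optimal.

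We claim that whenever the recommended action is not the target, it has strictly smaller $\Delta(s,\cdot)$ than the target. At a head, such a recommendation implies $Z_i^\tau\le1$, so
\[
\Delta(\text{head},\text{other})\le1+\eta/2+\eta\bar\Delta<1+2\eta\bar\Delta<(1-\eta)\bar\Delta.
\]
At a relay, $D\ge(\alpha^2/2)^{d-1}$, so
\[
\Delta(\text{relay},\text{target})-\Delta(\text{relay},\text{other})\ge\frac\alpha2(1-\alpha)D-\eta\ge\frac{\alpha^{2d-1}}{2^{d+1}}-\frac{\alpha^{2d}}{4^{d+1}}>0.
\]

It remains to select a scheme. If $\pi(s,a)=1$ or $s$ is absorbing, the advantage is zero, which agrees with the public answer. Assume otherwise. If the target is recommended, policy feedback agrees with the public answer. If the other action is recommended, advantage feedback agrees with it, by the claim and \eqref{eq:lazy}. \done

The \emph{public run} of a learner is the simulation in which every feedback is the public answer and every observed successor equals the current state. It involves no secret rules.

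\lem{lem:sim} Suppose that a learner succeeds in $m$ steps for $n=N|X|+1$ and some $H\ge1/\eta$. In its public run, one of its policies (including the one returned) has a copy in equilibrium with probability at least
\[
\frac23-(m+1)e^{-N/(2|X|)}-\frac{m}{\eta H}.
\]

\pf Draw the secret rules independently and uniformly. The trainer gives the public answer whenever a switching trainer may do so, and gives policy feedback otherwise. Use the same learner randomness in the real run and the public run.

Condition on that randomness, and suppose that none of the $m+1$ policies of the public run has a copy in equilibrium. These policies are independent of the secrets. Each violates one of the $2|X|$ rules in every copy. So it violates no secret rule with probability at most $(1-1/(2|X|))^N\le e^{-N/(2|X|)}$. Also, some real transition leaves its state with probability at most $m\rho$.

Outside these events, Lemma~\ref{lem:truth} and induction on $t$ show that the two runs coincide and that the returned policy is not $1$-optimal. The learner's success probability is therefore at most the probability of an equilibrium in the public run, plus $(m+1)e^{-N/(2|X|)}+m\rho$. \done

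These tasks are easy under either scheme alone. Policy feedback reveals the target in $n$ steps. Under advantage feedback, $n$ bits implement one round of policy iteration. By \eqref{eq:lazy}, the rounds are those of policy iteration for the weights $G$, so each shrinks $\|\Delta\|_\infty$ by a factor of $1-\eta$. Initially $\|\Delta\|_\infty\le1/\eta$, and a deterministic policy with $\|\Delta\|_\infty<\eta$ is optimal. For fixed $d$, both learners use deterministic policies and need steps and time polynomial in $n$, whatever the horizon.

\subsection{Deterministic Policies}

\thm{thm:det} Let $n=3N+1$ and $H\ge256N^2$. If a possibly randomized learner commits to and returns only deterministic policies, and it succeeds in $m$ steps, then
\[
m+1\ge\frac13\min\Big\{e^{N/6},\ \frac{H}{256N^2}\Big\}.
\]

\pf Let $X$ be a directed triangle. Each site has its predecessor as its only input, with $e_i=-1$ and $o_i=0$. Then $d=1$ and $\eta=1/(256N^2)$. Under a deterministic policy, every copy has a site $i$ that plays the same action $a$ as its predecessor. The rule $(i,-a)$ has $b=1$ and $Z_i^{-a}=1/\alpha=4N$, so it is violated. No copy is ever in equilibrium. One of the two subtracted terms in Lemma~\ref{lem:sim} must therefore be at least $1/3$. \done

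For $H=256N^2e^{N/6}$, deterministic policies need $e^{\Omega(n)}$ steps, while Theorem~\ref{thm:tabular} needs $O(n^4)$.

\subsection{Polynomial-Time Learners}

We use the \textsc{Pure-Circuit} problem, which \citet{pure} proved PPAD-complete. An instance has a set of nodes and a set of gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. The goal is to assign each node a value in $\{0,1,\bot\}$ so that every gate is satisfied. There are two kinds of gate.
\begin{enumerate}
\item A \textsc{nor} gate has two inputs and one output. If both inputs are $0$, the output must be $1$. If either input is $1$, the output must be $0$.
\item A \textsc{purify} gate has one input and two outputs. At least one output must be in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs must equal it.
\end{enumerate}

\thm{thm:ppad} Fix constants $c_1\ge1$ and $0<c_2\le1$. Suppose that, for all $n$ and integer $H$, a learner succeeds in at most $n^{c_1}H^{1-c_2}$ steps and runs in time polynomial in $n$ and $H$, writing its policies as tables of rational numbers. Then every problem in PPAD has a randomized polynomial-time algorithm.

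\pf Given a circuit, create eight sites for each node. For a fixed policy and copy, define the level of node $v$ as
\[
\Lambda_v=\sum_{j\text{ a site of }v}\log_{1/\alpha}\phi(x_j)\in[-8,8].
\]
All eight sites of a node have the same score $Z$. We specify it through $Y=\log_{1/\alpha}Z$. The output of a \textsc{nor} gate with inputs $v,v'$ has $Y=-8-\Lambda_v-\Lambda_{v'}$. The two outputs of a \textsc{purify} gate with input $v$ have $Y=\Lambda_v+3$ and $Y=\Lambda_v-3$. This is a network of degree $16$. Take $N=|X|^2$, so that $\alpha\le1/16$.

Suppose that a copy is in equilibrium. Assign a node the value $1$ if its level is at least $6$, the value $0$ if its level is at most $-6$, and $\bot$ otherwise. Consider a node with $\tau Y\ge3$ for some $\tau\in\{\pm1\}$. At each of its sites, the probability $b$ of action $-\tau$ satisfies $b\le3N\alpha^3\le\alpha^2$. Hence
\[
\phi(1-b)\ge\frac{1-\alpha^2}{\alpha+\alpha^2}\ge\frac1{2\alpha}\ge\alpha^{-3/4},
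\]
and the node has $\tau\Lambda\ge6$. Thus $Y\ge3$ forces the value $1$, and $Y\le-3$ forces the value $0$.

We now check the gates. If both inputs of a \textsc{nor} gate are $0$, its output has $Y\ge4$. If either is $1$, its output has $Y\le-6$. For a \textsc{purify} gate, at least one of $\Lambda_v\pm3$ has absolute value at least $3$. If $|\Lambda_v|\ge6$, both do, and both have the sign of $\Lambda_v$. So the assignment solves the circuit.

Finally, set $H=\lceil(12n^{c_1}/\eta)^{1/c_2}\rceil$. The quantities $n$, $1/\eta$, $H$ and $m$ are all polynomial in $|X|$. We have $m/(\eta H)\le1/12$, and $(m+1)e^{-|X|/2}\le1/12$ for all large enough circuits. Simulate the public run, and test every copy of every policy for equilibrium. Both the test and the decoding only compare products of rational numbers. By Lemma~\ref{lem:sim}, this finds a solution in polynomial time with probability at least $1/2$. \done

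The long horizon is used only to keep transitions from revealing the secrets. For a learner that does not observe successors, the term $m/(\eta H)$ disappears from Lemma~\ref{lem:sim}, and we may take $H=1/\eta$. For such learners, deterministic policies need $e^{\Omega(n)}$ steps already at horizon $O(n^2)$, and succeeding in polynomial time at all is PPAD-hard. WAGER is a learner of this kind.

\section{Comparison With Other Algorithms}

\subsection{COACH, E-COACH, TAMER and Q-learning}

The analyses of \citet{coach} and \citet{shah} concern one feedback scheme at a time. We know of no published guarantee for a trainer who selects between policy and advantage feedback at each step.

Q-learning converges under reward feedback \citep{watkins}, and E-COACH is designed to. Theorem~\ref{thm:reward} shows that this property itself causes failure under switching. TAMER \citep{tamer} acts greedily, so Theorem~\ref{thm:det} applies when the trainer judges it against its greedy policy. All four algorithms have inexpensive updates, so Theorem~\ref{thm:ppad} limits them whatever learning rates are used.

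\subsection{Learning From Labels and Preferences}

Policy feedback alone is multiclass prediction with bandit feedback. There, the halving method of \citet{littlestone} leads to mistake bounds of order $k\ln|\C|$; see \citet{auer} and \citet{geneson}. Theorem~\ref{thm:main} reaches the same order although the trainer may reject the correct label, or accept a wrong one, any number of times.

\citet{griffith} model noisy policy feedback, and \citet{loftin} infer a trainer's strategy for giving or withholding it. \citet{zhan} learn from comparisons governed by the optimal advantage function. In these models, the meaning of the feedback does not move with the learner's policy.

WAGER borrows two further ideas. Candidates that abstain until they have something to say are the specialists of \citet{freund}. Choosing a prediction by a fixed-point argument against continuous betting strategies appears in defensive forecasting \citep{vovk} and logical induction \citep{garrabrant}. The step specific to our problem is \eqref{eq:split}. At the fixed point, a candidate that demands one action must also condemn an action that other candidates demand equally strongly.

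\subsection{Backward Induction}

Our lower bounds concern stationary policies, as used by the algorithms above. If an error-free switching trainer were willing to evaluate policies indexed by time, backward induction \citep{bagnell} would apply. Fix the later part of the policy. In each state, consider each action once, replacing the incumbent first action whenever a challenger is approved. The survivor is at least as good as the target action, so prepending it shrinks the worst-case loss by a factor of $\gamma$. This method is efficient, but it uses $O(nkH\ln(H/\epsilon))$ feedback steps.

A similar gap between stationary and time-indexed policies is known for equilibria of general-sum stochastic games \citep{daskalakis,jin}. There, PPAD-hardness comes from players with conflicting interests. In Theorem~\ref{thm:ppad} there is one agent, one reward function and one target.

\section{Conclusion}

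A trainer can move freely between saying that an action is right and saying that it is an improvement, and a learner can still match the worst-case mistake bound for direct labels up to a factor of $\log k$. No other pair of the three schemes allows this. In exchange, a learner that is economical with feedback must use stochastic policies and, in the worst case, solve PPAD-hard problems.

The results have limits. Turning mistakes into value guarantees requires that the relevant states be presented to the learner. The class in Theorem~\ref{thm:tabular} is exponentially large. The lower bounds of Section~\ref{sec:hard} use one-bit feedback and dynamics that the learner has not had time to estimate. We leave open whether a polynomial-time learner with stationary policies exists when the dynamics are known.

\end{document}
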